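# When Is an Independent Residual the Noise? A Sharp Width Threshold for Non-Invertible Sigmoid Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Galanti, Nabati and Wolf fit a causal model by computing from the effect a residual that is independent of the cause and, together with the cause, reconstructs the effect. They state that for an invertible mechanism this residual is the noise, up to a bijection. In the invertible case, that conclusion fails whenever the cause and the noise have densities.

In the non-invertible case, we show that it can hold. Let a $d$-dimensional effect encode the noise together with the output of a sigmoid layer with a skip connection, of lower dimension than the cause. Assume that the cause has a positive density on the whole space, and that the noise is bounded and has a density. Then, for almost all weights, the residual is unique among all measurable solutions if and only if the layer has at least $d-1$ neurons. For an open dense set of smooth mechanisms with a periodic cause component, and for Lipschitz decoders, we also bound the error in recovering the noise by a constant times the sum of the two training losses. This linear rate is optimal.

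## 1 Introduction

The counterfactuals of a structural causal model (SCM) depend on a noise variable that is never observed. When this noise is a vector, observational data generally do not determine it.

Galanti et al. (2020) propose an estimator with an unusual feature: its encoder sees the effect $Y$ but not the cause $X$. The code $R(Y)$ is trained to be independent of $X$, and a decoder rebuilds $Y$ from $X$ and the code. Their Thm. 2 states that, for invertible mechanisms, perfect training recovers the noise. Their Thm. 3 aims at a quantitative version.

In this work, we examine how far these two statements can be taken. Invertibility turns out to be the obstacle. If $Y$ determines $X$, hiding $X$ from the encoder constrains nothing. If many causes are compatible with one effect, the same code must serve all of them, and this can force it to be the noise.

Our main result is an exact criterion for mechanisms built from one sigmoid layer, with a fully supported cause and bounded noise that both have densities. It gives a lower bound of $d-1$ neurons, which almost all weights attain. We then obtain uniqueness for generic members of a class of smooth mechanisms, and an optimal stability rate in a periodic setting with Lipschitz decoders. Losing one dimension of the cause suffices in each case. All results concern population losses, and they assume that the noise is a function of the effect.

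### 1.1 Problem Setup

Let $X\in\mathbb R^{d_x}$ and $E\in\mathbb R^k$ be independent, and let $Y=g(X,E)$. We absorb the feature maps $f$ and $F$ of Galanti et al. into $g$ and $G$. Their program is then

$$\min_{G,R}\ \mathcal L_{\rm err}:=\mathbb E\|G(X,R(Y))-Y\|^2\quad\text{s.t. } R(Y)\perp X. \tag{1}$$

A *residual* is a Borel function $R=R(Y)$, of any finite dimension, that is independent of $X$. It is *exact* if $\mathcal L_{\rm err}=0$ for some Borel $G$. We write $A\propto B$ if each variable is almost surely a Borel function of the other. The representation is *unique* if every exact residual satisfies $R\propto E$. In that case, Fubini's theorem gives $G(x,R)=g(x,E)$ for $\mathbb P_X$-almost every $x$, so every zero-loss solution has the true counterfactuals.

The conclusion $R\propto E$ requires $E$ to be a function of $Y$. We therefore study

$$Y=h(C,E),\qquad C=\phi(X,E)\in\mathbb R^m,\qquad d:=m+k, \tag{2}$$

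where $m,k\ge1$ and $h$ is an arbitrary injective Borel map. Here $E$ itself is an exact residual. The learner knows neither $h$, nor $\phi$, nor the law $\nu$ of $E$.

### 1.2 Related Work

Shaham et al. (2022) analyze the same architecture for invertible mixtures. They show that the code has the entropy of the hidden source and determines it given the observed one. This still allows the code to be independent of the hidden source.

Measure-preserving maps are a standard obstruction to identification (Hyvärinen & Pajunen, 1999). Nasr-Esfahany & Kıcıman (2023) apply cause-dependent rotations to vector noise, and Sec. 2 adapts that idea.

Positive results for vector noise typically restrict the fitted mechanism, for example to optimal transport maps (De Sousa Ribeiro et al., 2025) or to triangular maps (Tan et al., 2026). Others use additional observed covariates (Nasr-Esfahany et al., 2023; Braun et al., 2026). Our uniqueness theorems use only $(X,Y)$ and range over all measurable solutions of Eq. 1. In exchange, they need the structure of Eq. 2.

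In statistical language, a residual is an ancillary statistic for the family $\mathbb P_{Y|X=x}$, and maximal ancillaries need not be unique (Basu, 1959). Our criterion is a two-frame version of the complement property from phase retrieval (Balan et al., 2006). Separating sigmoid units by their tails is classical in weight identification (Sussmann, 1992). The spanning condition of Sec. 3.2 is in the spirit of sufficient variability in nonlinear ICA (Hyvärinen et al., 2019).

## 2 The Invertible Case

Let $X$ be uniform on $[0,2\pi]$, let $E\sim\mathcal N(0,I_2)$, and let $Y=(X,E)$. Define $R$ by rotating $E$ through the angle $X$. This is an exact residual with a smooth invertible decoder, so every hypothesis of Thm. 2 of Galanti et al. holds. Nevertheless, $R$ is independent of $E$. Their proof uses the implication that a function of $(X,E)$ which is independent of $X$ is a function of $E$, and this implication is false.

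**Lemma 1.** *If $g$ is an injective Borel map and $X,E$ have densities, then some exact residual is independent of $E$. Eq. 1 also has a zero-loss solution with the roles of $X$ and $Y$ exchanged.*

Thus no further assumption on an invertible $g$ can repair the theorem, as long as $G$ and $R$ are arbitrary functions.

## 3 The Non-Invertible Case

### 3.1 A Width Threshold

Let $\sigma(s)=1/(1+\exp(-s))$, and consider a layer of width $N$:

$$\phi(x,e)=Lx+\sum_{j=1}^N u_j\,\sigma(v_j\cdot x+w_j\cdot e+b_j),\qquad \operatorname{rank}L=m<d_x. \tag{3}$$

We use two assumptions.

- **(D)** $X$ has an almost everywhere positive density on $\mathbb R^{d_x}$, and $E$ is bounded and has a density.
- **(W)** For some $\tau\in\ker L$, the numbers $v_j\cdot\tau$ are linearly independent over $\mathbb Q$.

Assumption (W) holds for Lebesgue-almost all weights.

**Theorem 1 (Criterion for Uniqueness).** *For the model of Eqs. 2 and 3 under (D) and (W), the following are equivalent.*

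*(a) For every $S\subseteq\{1,\dots,N\}$, either $\{w_j\}_{j\in S}$ spans $\mathbb R^k$ or $\{u_j\}_{j\notin S}$ spans $\mathbb R^m$.*

*(b) Every residual is almost surely a function of $E$.*

*(c) The representation is unique.*

**Corollary 1 (Sharp Width).** *Consider the model of Eqs. 2 and 3 under (D).*

1. *If $N\ge d-1$, the representation is unique for almost all weights. The exceptional set does not depend on $h$ or on the laws of $X$ and $E$.*
2. *If $N\le d-2$, it is not unique for any weights. Some exact residual $R$ satisfies $\mathbb P_{E|R}=\mathbb P_{E|E'}$, where $E'$ is a linear projection of $E$ of rank at most $\max(0,N-m+1)<k$.*

Each missing neuron therefore hides one more dimension of the noise, until all of it is hidden. The residual in part 2 is discontinuous, but the proof also gives one that is smooth in $(C,E)$ when $N\le d-3$, $k\ge2$ and $E$ is rotation invariant.

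### 3.2 Analysis

Losing information can also break the tie between the two directions in Lem. 1.

**Theorem 2 (Causal Direction).** *Consider the model of Eqs. 2 and 3 under (D), with $m<d_x<d$ and $N\ge d_x-m$. For almost all weights, every Borel function of $X$ that is independent of $Y$ is almost surely constant. The value of Eq. 1 is then zero in the causal direction and positive in the other.*

Uniqueness is not peculiar to sigmoids or to bounded noise. Write $x=(t,z)\in\mathbb R^\ell\times\mathbb R^m$ with $\ell\ge1$. Let $\mathcal D$ be the set of smooth $\phi$ for which every $\phi(t,\cdot,e)$ is an orientation-preserving diffeomorphism, and denote its inverse by $\Phi_t(\cdot,e)$. Locally uniform convergence of all derivatives of $\phi$ and $\Phi$ makes $\mathcal D$ completely metrizable.

**Theorem 3 (Generic Smooth Mechanisms).** *Fix any law of $E$. There is a dense $G_\delta$ set of $\phi\in\mathcal D$ for which (b) and (c) hold in Eq. 2, for every cause with an almost everywhere positive density.*

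We next allow imperfect training. Define

$$\mathrm{Rec}:=\mathbb E\|E-\mathbb E[E\mid R]\|^2,\qquad \mathrm{JS}:=\mathrm{JS}(\mathbb P_{X,R}\,\|\,\mathbb P_X\times\mathbb P_R).$$

This Jensen–Shannon divergence is what the training discriminator of Galanti et al. measures at its optimum (Goodfellow et al., 2014). Their Thm. 3 instead uses a discrepancy whose discriminators also see $Y$. That discrepancy need not vanish when $R\perp X$.

We work in the following *periodic setting*.

- The cause $X=(T,Z)$ lies in $[0,1]^\ell\times\mathbb T^m$, where $\ell\ge1$ and $\mathbb T=\mathbb R/\mathbb Z$. Its density $p$ is bounded above and away from zero.
- The noise has any law on $K=[0,1]^k$, and $E=r(Y)$ for a Lipschitz map $r$ from the output space to $K$.
- The map $\phi$ is smooth, and each $\phi(t,\cdot,e)$ is an orientation-preserving diffeomorphism of $\mathbb T^m$, with inverse $\Phi_t(\cdot,e)$.

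We call $\phi$ *spanning* if, for every $y=(c,e)$, the maximal minors of the $m\times d$ matrix $D\Phi_t(y)$ are linearly independent as functions of $t$.

**Theorem 4 (Linear Stability).** *In the periodic setting, the spanning mechanisms form a $C^\infty$-open and dense set. For each of them and each $\Lambda$, there is $\kappa=\kappa(\phi,p,r,\Lambda)$ such that*

$$\mathrm{Rec}\le\kappa\,(\mathcal L_{\rm err}+\mathrm{JS})$$

*for every Borel $R$ and every Borel $G$ that is $\Lambda$-Lipschitz in $x$.*

No regularity is required of the encoder, or of the decoder as a function of the code.

**Lemma 2 (Optimality).** *In Thm. 4, suppose that $k\ge2$, $E$ is uniform, $h$ is Lipschitz and $\Lambda$ is large enough. Then neither loss can be replaced by a higher power of itself. Moreover, $\kappa\ge c_k\,p_0/\sup\|\partial_e\phi\|^2$, where $p_0$ is the infimum of the density of $(C,E)$ and $c_k>0$ depends only on $k$.*

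At $\partial_e\phi=0$, the model is $Y=h(f(X),E)$ with $h$ invertible. For $p_0$ bounded below, the constant must therefore diverge as we approach an invertible outer map, which is the case Galanti et al. consider.

## 4 Summary

An exact residual need not carry any information about the noise of an invertible mechanism. For the non-invertible layer of Eq. 3, under (D) and for almost all weights, it must be the noise exactly when $N\ge d-1$. For spanning periodic mechanisms and Lipschitz decoders, recovery is stable at the optimal linear rate. We have not proved a stability bound at the critical width, and we have not treated finite samples.

## A Analysis

### A.1 Terminology and Notations

We write $A\lesssim B$ for an inequality up to a constant, $\widehat\psi$ for a Fourier transform, and $\oplus$ for coordinatewise addition modulo 1. We use two standard facts.

- **(U1)** If $(E',E'')$ has a density, some Borel function $A$ of this pair is uniform on $[0,1)^{\dim E''}$, is independent of $E'$, and satisfies $(E',A)\propto(E',E'')$. It consists of successive conditional distribution functions (Rosenblatt, 1952).
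- **(U2)** If a real variable has atomless conditional laws given $E'$, then for every $j$ some Borel function of it and $E'$ is uniform on $[0,1)^j$ given $E'$. Apply the conditional distribution function and split the binary digits.

### A.2 Proofs for the Results

**Proof of Lem. 1.** Take $A\propto E$ and $B=B(X)$, both uniform on $[0,1)^k$. An injective Borel map has a Borel left inverse, so $R=A\oplus B$ is a function of $Y$. It is uniform given $X$, and also uniform given $E$. The pair $(X,R)$ determines $A$, and hence $Y$. In the reverse direction, $X$ is a function of $Y$, so a constant residual is exact. ∎

**Proof of Thm. 1, (a)⇒(b).** Write any bounded, centered function of a residual as $\psi(C,E)$. Independence and (D) give

$$\int\psi(\phi(x,e),e)\,\nu(de)=0\quad\text{for Lebesgue-a.e. }x. \tag{4}$$

We will show that $\psi(\cdot,e)$ is almost everywhere constant for $\nu$-almost every $e$.

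This suffices. By (W), $D_x\phi(x+t\tau,e)\to L$ as $t\to\infty$. The analytic map $\phi(\cdot,e)$ is therefore a submersion almost everywhere, and $\phi(X,e)$ has a density. It follows that $\psi(C,E)$ is a function of $E$. Applying this to the centered arctangent of each coordinate of $R$ gives (b).

*Step 1: separating the neurons.* Write $x=L^+z+t\tau+x'$, where $LL^+=I$ and $x'$ lies in a complement of $\mathbb R\tau$ in $\ker L$. Fix $x'$ so that Eq. 4 holds for almost all $(t,z)$.

Using $\sigma(s)=1-\sigma(-s)$, we may assume that the input of neuron $j$ is

$$\beta_j(z)+w_j\cdot e-\alpha_jt,$$

with $\beta_j$ affine and the $\alpha_j>0$ rationally independent. These sign changes preserve (a). The constant they add to $\phi$ is absorbed by translating $\psi$.

For $q\in\mathbb R^N$, put

$$\gamma_j=\exp(\beta_j(z)+w_j\cdot e),\qquad \phi_q(z,e)=z+\sum_ju_j\frac{q_j\gamma_j}{1+q_j\gamma_j}.$$

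The original layer corresponds to $q_j=\exp(-\alpha_jt)$.

Fix $\zeta\in C_c^\infty(\mathbb R^m)$. Since $E$ is bounded, for small $q$ the map $\phi_q(\cdot,e)$ is $C^1$-close to the identity on a ball containing the support of $\zeta$, uniformly in $e$. It pushes $\zeta\,dz$ forward to $\zeta_q(c,e)\,dc$, where $\zeta_q$ is smooth in $(q,c,e)$ and has uniformly bounded support in $c$. Hence

$$\Psi(q):=\iint\zeta(z)\,\psi(\phi_q(z,e),e)\,dz\,d\nu=\iint\psi\,\zeta_q\,dc\,d\nu$$

is smooth near $0$. By Eq. 4 and continuity, it vanishes at $q_j=\exp(-\alpha_jt)$ for all large $t$.

The numbers $n\cdot\alpha$, for $n\in\mathbb Z_{\ge0}^N$, are distinct, and only finitely many lie below any bound. If $\Psi$ had nonzero Taylor coefficients at $0$, the one with the least $n\cdot\alpha$ would dominate along this curve as $t\to\infty$. So all its Taylor coefficients vanish.

*Step 2: computing the coefficients.* Define polynomials $P_a$ by

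$$\exp\Big(\frac{\lambda s}{1+s}\Big)=\sum_{a\ge0}P_a(\lambda)s^a.$$

The Laguerre generating function gives $P_0=1$ and $P_a(\lambda)=(-1)^{a-1}\frac\lambda aL^{(1)}_{a-1}(\lambda)$ for $a\ge1$. The orthogonal polynomials $L^{(1)}_{a-1}$ have only real zeros. Thus

$$P_a(i\lambda)\ne0\quad\text{for all real }\lambda\ne0. \tag{5}$$

For a smooth function $\varphi$, the Taylor coefficient of $q^n$ in $\varphi(\phi_q(z,e))$ is $\gamma^n\prod_jP_{n_j}(u_j\cdot\nabla)\varphi(z)$. By duality, the coefficient of $q^n$ in $\zeta_q$ is $\prod_jP_{n_j}(-u_j\cdot\nabla)(\zeta\gamma^n)$.

As $\zeta$ varies, $\zeta\exp(\sum_j n_j\beta_j)$ ranges over all test functions. Step 1 therefore gives, in the sense of distributions,

$$\prod_jP_{n_j}(u_j\cdot\nabla)\,\psi_n=0,\qquad \psi_n(c):=\int\exp\Big(\sum_jn_jw_j\cdot e\Big)\psi(c,e)\,\nu(de). \tag{6}$$

Each $\psi_n$ is bounded.

*Step 3: using (a).* Let $S$ be such that $\{w_j\}_{j\in S}$ spans $\mathbb R^k$, and put

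$$O_S=\{\xi:\ u_j\cdot\xi\ne0\text{ for all }j\in S\}.$$

By Eqs. 5 and 6, $\widehat{\psi_n}$ vanishes on $O_S$ whenever $n$ is supported in $S$. So, for $\chi\in C_c^\infty(O_S)$, the bounded function $e\mapsto\langle\widehat{\psi(\cdot,e)},\chi\rangle$ is $\nu$-orthogonal to all polynomials in the functions $\exp(w_j\cdot e)$, $j\in S$.

These functions separate points. By the Stone–Weierstrass theorem on the compact support of $\nu$, that bounded function vanishes $\nu$-almost everywhere. Taking a countable dense family of $\chi$, we find that for almost every $e$, the distribution $\widehat{\psi(\cdot,e)}$ vanishes on every such $O_S$.

These sets cover $\mathbb R^m\setminus\{0\}$. Indeed, given $\xi\ne0$, let $S=\{j:u_j\cdot\xi\ne0\}$. The remaining $u_j$ do not span, so by (a) the vectors $\{w_j\}_{j\in S}$ do.

Thus $\widehat{\psi(\cdot,e)}$ is supported at the origin. The function $\psi(\cdot,e)$ is then a bounded polynomial, hence a constant. ∎

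**Proof of Thm. 1, (b)⇒(c).** Let $R$ be exact. By (b), $R=\rho(E)$ for some Borel $\rho$. Since $Y$ determines $E$, exactness gives $E=\epsilon(X,\rho(E))$ almost surely for some Borel $\epsilon$. By Fubini's theorem and $X\perp E$, some $x_0$ satisfies $E=\epsilon(x_0,R)$ almost surely. ∎

**Proof of Thm. 1, (c)⇒(a).** Suppose that $S$ violates (a). Choose $\xi\ne0$ orthogonal to $\{u_j\}_{j\notin S}$. Decompose $E=(E',E'')$ orthogonally, with $E'$ in the span of $\{w_j\}_{j\in S}$. Then $\dim E''\ge1$, and $\xi\cdot C$ depends only on $(X,E')$.

For fixed $E'$, the variable $\xi\cdot C$ is analytic in $X$. It is nonconstant, being a nonzero linear function plus a bounded one. Its conditional law is therefore atomless. Take $A$ from (U1) and $B=B(E',\xi\cdot C)$ from (U2), of the same dimension, and set

$$R=(E',\,A\oplus B).$$

This is a function of $Y$, and it has three properties.

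- It is independent of $X$, because $A$ is uniform given $(X,E')$, while $B$ is a function of $(X,E')$.
- It is exact, because $(X,R)$ determines $B$, then $A$, and then $E$.
- Its component $A\oplus B$ is independent of $E$, because $X\perp E$ makes $B$ uniform given $E$.

Hence $\mathbb P_{E|R}=\mathbb P_{E|E'}$, and (c) fails. This argument does not use (W). ∎

**Proof of Cor. 1.** For almost all weights, (W) holds, any $m$ of the $u_j$ span $\mathbb R^m$, and any $k$ of the $w_j$ span $\mathbb R^k$. If $N\ge m+k-1$, every $S$ has $|S|\ge k$ or $N-|S|\ge m$, so (a) holds.

If $N\le m+k-2$, any $S$ of size $\max(0,N-m+1)$ violates (a), and the preceding construction applies.

Finally, if $N\le d-3$ and $k\ge2$, this choice gives $\dim E''\ge2$. For rotation-invariant $E$, we may instead rotate two coordinates of $E''$ through the angle $\xi\cdot C$. The result is an exact residual that is smooth in $(C,E)$ and is not a function of $E$. ∎

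**Proof of Thm. 2.** Put $\ell=d_x-m$, so that $1\le\ell\le k-1$. For almost all weights:

- the vectors $u_1,\dots,u_\ell$ are nonzero;
- the vectors $w_1,\dots,w_\ell$ are independent, and their span contains no other $w_j$;
- the functions $z=Lx$ and $t_j=v_j\cdot x$, for $j\le\ell$, form linear coordinates.

Let $\psi(X)$ be bounded, centered and independent of $Y$, and let $\mu=\psi\,\mathbb P_X$. For each $\xi$,

$$\int\exp(i\xi\cdot\phi(x,e))\,\mu(dx)=0$$

holds for $\nu$-almost every $e$. The left side is real analytic in $e$, since $\sigma$ is bounded and holomorphic in a strip. As $\nu$ has a density, the identity holds on all of $\mathbb R^k$.

Send $e$ to infinity in a direction orthogonal to $w_1,\dots,w_\ell$ and to no other $w_j$. The other neurons tend to constants, so dominated convergence gives

$$\int\exp(i\xi\cdot z)\prod_{j\le\ell}\exp\big(i(\xi\cdot u_j)\,\sigma(t_j+s_j)\big)\,d\mu=0\qquad\text{for all }s\in\mathbb R^\ell.$$

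Differentiate once in each $s_j$. When $\xi\cdot u_j\ne0$, the $j$th factor becomes a nonzero, exponentially decaying function of $t_j+s_j$. Its Fourier transform is analytic and has only isolated zeros. Transforming in $s$ now shows that $\widehat\mu$ vanishes on a dense set. Hence $\mu=0$, which proves the first claim.

The reverse value of Eq. 1 is consequently $\inf_G\mathbb E\|X-G(Y)\|^2$. It is positive because $X$ is not a function of $Y$: the cause has a density, and $\phi(\cdot,e)$ is almost everywhere a submersion to a lower dimension. ∎

**Proof of Thm. 3.** Let $J_t=\det\partial_c\Phi_t$. For $\zeta\in C_c^\infty(\mathbb R^{\ell+m})$, define

$$\mathcal K_\phi\zeta(c,e)=\int\zeta(t,\Phi_t(c,e))\,J_t(c,e)\,dt.$$

A bounded $\psi$ satisfying Eq. 4 annihilates the range of $\mathcal K_\phi$ in $L^1(dc\,d\nu)$. Suppose that the closure of this range contains every $\partial_{c_i}\eta$ with $\eta\in C_c^\infty(\mathbb R^d)$. Then $\psi$ does not depend on $c$. This gives (b), and (c) follows as above.

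By Baire's theorem and separability, it suffices to fix $\eta$, $i$ and $\varepsilon>0$, and to show that

$$\{\phi:\ \|\mathcal K_\phi\zeta-\partial_{c_i}\eta\|_1<\varepsilon\text{ for some }\zeta\}$$

is open and dense.

For each $e$, the function $\mathcal K_\phi\zeta(\cdot,e)$ depends continuously on $\phi$ in $L^1(dc)$, and its norm is at most $\|\zeta\|_1$. Openness follows by dominated convergence.

For density, first replace $e$ inside $\phi$ by a bounded smooth function of $e$ that is the identity on a large ball. This is an arbitrarily small change in $\mathcal D$, and it makes the following estimates uniform in $e$.

Fix an integer $a\ge2$ and $\chi\in C_c^\infty(\mathbb R^\ell)$ with $\int\chi^2=2$. Put $\chi_\lambda(t)=\chi(t)\cos(\lambda t_1)$. With $\mathbf 1_i$ the $i$th unit vector, define

$$\Phi^\lambda_t(c,e)=\Phi_t\Big(c+\lambda^{-a}\chi_\lambda(t)\frac{\eta(c,e)}{J_t(c,e)}\mathbf 1_i,\ e\Big).$$

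For large $\lambda$, this defines $\phi^\lambda\in\mathcal D$. The perturbation has fixed compact support and tends to zero in $C^{a-1}$. Its Jacobian is

$$J^\lambda_t=J_t+\lambda^{-a}\chi_\lambda\,\partial_{c_i}\eta+O(\lambda^{-2a}).$$

Take $\zeta(t,z)=\lambda^a\chi_\lambda(t)\zeta_0(z)$, where the cutoff $\zeta_0$ equals 1 on a ball containing all values of $\Phi$ and $\Phi^\lambda$ on that support. Then, in $L^1(dc\,d\nu)$,

$$\mathcal K_{\phi^\lambda}\zeta=\mathcal K_\phi\zeta+\partial_{c_i}\eta\int\chi_\lambda^2\,dt+O(\lambda^{-a}).$$

The first term tends to zero by repeated integration by parts in $t_1$, and $\int\chi_\lambda^2\to1$. Since $a$ is arbitrary, density follows. ∎

### A.3 The Extension to Nonzero Losses

The proof of Thm. 4 tests the decoded noise against a solution of a divergence equation. We need a Lipschitz majorant for that solution.

**Lemma 3.** *Let $u:\mathbb T^m\to\mathbb R$ be $\Lambda$-Lipschitz with mean zero. There are a $C^1$ field $V$ with $-\operatorname{div}V=u$ and a function $M\ge|V|+|DV|$ such that*

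$$\|M\|_\infty+\operatorname{Lip}(M)\lesssim\Lambda,\qquad \|M\|_2\lesssim\|u\|_2.$$

*The constants depend only on $m$.*

**Proof.** Let $V=\nabla(-\Delta)^{-1}u$, and let $f$ be an entry of $V$ or $DV$. By Plancherel's theorem, $\|f\|_2\lesssim\|u\|_2$.

The Littlewood–Paley block of $u$ at frequency $2^j$ has sup norm $\lesssim\Lambda2^{-j}$. The same holds for $f$, whose Fourier multiplier is smooth away from the origin and homogeneous of degree $-1$ or $0$. So $f$ is continuous and $\|f\|_\infty\lesssim\Lambda$. By Bernstein's inequality,

$$|f(z+v)+f(z-v)-2f(z)|\lesssim\Lambda\sum_{j\ge0}2^{-j}\min(1,4^j|v|^2)\lesssim\Lambda|v|.$$

Apply this at a point $z'$ and average over $|v|\le|z-z'|$. With $\mathcal M$ the Hardy–Littlewood maximal operator, we get

$$|f(z')|\le2^m\mathcal Mf(z)+c\Lambda|z-z'|.$$

The function $M_f(z)=\sup_{z'}\big(|f(z')|-c\Lambda|z-z'|\big)$ is therefore $c\Lambda$-Lipschitz, and $|f|\le M_f\le2^m\mathcal Mf$. Sum over the entries $f$ and use the $L^2$ maximal inequality. ∎

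**Proof of Thm. 4, the inequality.** For probability measures $P$ and $Q$, let $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. For bounded $w$, the triangle and Cauchy–Schwarz inequalities give

$$\begin{aligned}\big|\|w\|_{L^2(P)}-\|w\|_{L^2(Q)}\big|&\le H\|w\|_\infty,\\ |\mathbb E_Pw-\mathbb E_Qw|&\le H\big(\|w\|_{L^2(P)}+\|w\|_{L^2(Q)}\big).\end{aligned} \tag{7}$$

The binary Pinsker inequality, applied pointwise, gives

$$\mathrm{JS}(P\|Q)\ge\frac14\int\frac{(dP-dQ)^2}{dP+dQ}\ge\frac{H^2}4.$$

Let $\bar Y=(C,E)$ and $J_t=\det\partial_c\Phi_t$. Given $\bar Y=y$, the variable $T$ has a density $\pi(t|y)$ proportional to $p(t,\Phi_t(y))J_t(y)$. This density is bounded above and away from zero.

Condition on $R=\rho$. Since $R$ is a function of $\bar Y$, the pair $(T,\bar Y)$ has law $\pi(t|y)\,dt\,\mu(dy)$ for some probability measure $\mu$. Let $Q$ be the conditional law of $X=(T,\Phi_T(\bar Y))$, and let $P=\mathbb P_X$. Set

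$$\epsilon(x)=r(G(x,\rho)),\qquad \eta^2=\mathbb E\big[|\epsilon(X)-E|^2\mid\rho\big]+H^2(P,Q).$$

The average of $\eta^2$ over $\rho$ is $\lesssim\mathcal L_{\rm err}+\mathrm{JS}$. It therefore suffices to bound the conditional variance of $E$ by a constant times $\eta^2$. All constants below depend only on $\phi,p,r,\Lambda$.

*Step 1: the decoded surfaces are close to each other.* Define the uniformly Lipschitz maps

$$y_t(z)=\big(\phi(t,z,\epsilon(t,z)),\ \epsilon(t,z)\big).$$

They satisfy $\Phi_t\circ y_t=\mathrm{id}$ and $|y_T(Z)-\bar Y|\lesssim|\epsilon(X)-E|$, with distances taken in $\mathbb T^m\times K$. The function

$$\delta(y)=\Big(\int|y_t(\Phi_t(y))-y|^2\,dt\Big)^{1/2}$$

is bounded and Lipschitz. The lower bound on $\pi$ gives $\|\delta\|_{L^2(\mu)}\lesssim\eta$. Hence $\delta(y_T(Z))$ has $L^2(Q)$ norm $\lesssim\eta$. By Eq. 7,

$$\iint\delta(y_s(z))^2\,dz\,ds\lesssim\eta^2. \tag{8}$$

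*Step 2: a test form.* Fix $s\in[0,1]^\ell$. Let $\bar\epsilon_s$ be the Lebesgue mean of $\epsilon(s,\cdot)$, and let $\Sigma_s=\|\epsilon(s,\cdot)-\bar\epsilon_s\|_2$.

Apply Lem. 3 to each coordinate of $\epsilon(s,\cdot)-\bar\epsilon_s$. This gives fields $V^1,\dots,V^k$ and a common majorant $M_s$ with $\|M_s\|_2\lesssim\Sigma_s$. The majorant is uniformly bounded and Lipschitz, and its construction is measurable in $s$.

With $dz$ the volume form and $\iota$ the interior product, define $m$-forms on $\mathbb T^m\times K$ by

$$\alpha=\sum_{a=1}^kde_a\wedge\Phi_s^*(\iota_{V^a}dz),\qquad\omega_t=\Phi_t^*dz.$$

Since $\Phi_s\circ y_s=\mathrm{id}$, integration by parts gives

$$\int_{\mathbb T^m}y_s^*\alpha=\sum_a\int V^a\cdot\nabla_z\epsilon_a(s,z)\,dz=\Sigma_s^2. \tag{9}$$

The coefficients of $\omega_t$ are the maximal minors of $D\Phi_t$. Since $\phi$ is spanning, the matrix $\Gamma(y)=\int\omega_t(y)\omega_t(y)^\top dt$ has a smooth inverse. Put $\psi_t=\omega_t^\top\Gamma^{-1}\alpha$, so that $\alpha=\int\psi_t\,\omega_t\,dt$. Comparing coefficients of $dc_1\wedge\dots\wedge dc_m$ gives

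$$\int\psi_t(y)J_t(y)\,dt=0\quad\text{for every }y. \tag{10}$$

The function $\psi_t$ is a linear combination, with smooth coefficients, of the entries of the $V^a\circ\Phi_s$. Writing $n_s=M_s\circ\Phi_s$, the mean value theorem gives

$$|\psi_t(y)|\lesssim n_s(y),\qquad|\psi_t(y)-\psi_t(y')|\lesssim\big(n_s(y)+|y-y'|\big)|y-y'|. \tag{11}$$

We now estimate $A_s:=\iint\psi_t(y_t(z))\,dz\,dt$ in two ways.

*Step 3: $A_s$ is close to $\Sigma_s^2$.* The Lipschitz map $F_t=\Phi_t\circ y_s$ of the torus is homotopic to $F_s=\mathrm{id}$, so it has degree one. Thus $\int(w\circ F_t)\det DF_t\,dz=\int w\,dz$ for continuous $w$, and

$$A_s=\iint\psi_t\big(y_t(F_t(z))\big)\det DF_t\,dz\,dt.$$

On the other hand, $y_s^*\omega_t=\det DF_t\,dz$, so Eq. 9 reads

$$\Sigma_s^2=\iint\psi_t(y_s(z))\det DF_t\,dz\,dt.$$

The determinants are bounded, and $n_s\circ y_s=M_s$. By Eq. 11 and the definition of $\delta$,

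$$|\Sigma_s^2-A_s|\lesssim\int\Big(M_s(z)\,\delta(y_s(z))+\delta(y_s(z))^2\Big)dz. \tag{12}$$

*Step 4: $A_s$ is small.* Let $w(t,z)=\psi_t(y_t(z))/p(t,z)$. This function is uniformly bounded, and $A_s=\mathbb E_Pw$. By Eq. 10 and the form of $\pi$,

$$\mathbb E\big[\psi_T(\bar Y)/p(X)\mid\rho\big]=0.$$

Replacing $\bar Y$ by $y_T(Z)$ and using Eq. 11, we obtain

$$|\mathbb E_Qw|\lesssim\eta\|n_s\|_{L^2(\mu)}+\eta^2,\qquad\|w\|_{L^2(Q)}\lesssim\|n_s\|_{L^2(\mu)}+\eta.$$

Both parts of Eq. 7 then give

$$|A_s|\lesssim\eta\|n_s\|_{L^2(\mu)}+\eta^2. \tag{13}$$

*Step 5: conclusion.* Put $\Sigma^2=\int\Sigma_s^2\,ds$ and $M(s,z)=M_s(z)$. The lower bound on $\pi$ and Eq. 7 yield

$$\int\|n_s\|^2_{L^2(\mu)}\,ds\lesssim\|M\|^2_{L^2(Q)}\lesssim\Sigma^2+\eta^2.$$

Integrate Eqs. 12 and 13 over $s$, and use Eq. 8 and Cauchy–Schwarz. This gives $\Sigma^2\lesssim\Sigma\eta+\eta^2$, so $\Sigma\lesssim\eta$.

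The conditional variance of $E$ is at most $\int|e-\bar\epsilon_s|^2d\mu$ for every $s$. Averaging over $s$ bounds it by

$$\iint|e-\bar\epsilon_s|^2\,d\mu\,ds\lesssim\mathbb E\big[|E-\bar\epsilon_T|^2\mid\rho\big]\lesssim\eta^2+\mathbb E_Q|\epsilon(X)-\bar\epsilon_T|^2\lesssim\eta^2+\Sigma^2,$$

where the last step uses Eq. 7. This is $\lesssim\eta^2$. ∎

**Proof of Thm. 4, genericity.** Spanning means that $\Gamma(y)$ is invertible throughout a compact set, which is an open condition.

For density, replace $\Phi_t(c,e)$ by $\Phi_t(c,e)+B(t)e$. Here $B(t)$ uses fixed bump functions to interpolate matrices $B_1,\dots,B_n$ at distinct points $t_1,\dots,t_n$. Draw the $B_i$ independently and uniformly from an arbitrarily small cube around zero.

Let $D_0=\binom dm$. Fix $y$ and a unit vector $\theta\in\mathbb R^{D_0}$. The pairing of $\theta$ with the maximal minors of

$$\big[\partial_c\Phi_{t_i}(y),\ \partial_e\Phi_{t_i}(y)+B_i\big]$$

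is a polynomial in $B_i$ of degree at most $m$. It is not the zero polynomial. Otherwise, by left multiplication, the pairing would vanish on every matrix with an invertible left block. It would then vanish on all matrices, forcing $\theta=0$.

By compactness, the sup norms of these polynomials on the cube are bounded below. Such a polynomial is smaller than $\varepsilon$ in absolute value with probability $O(\varepsilon^{1/m})$ (Carbery & Wright, 2001).

The pairings are Lipschitz in $(y,\theta)$. A union bound over an $\varepsilon$-net shows that some $(y,\theta)$ annihilates all $n$ of them with probability $O(\varepsilon^{n/m-d-D_0})$. Take $n>m(d+D_0)$ and let $\varepsilon\to0$. The perturbed mechanism is then spanning almost surely. ∎

**Proof of Lem. 2.** First, let $R$ be the center of the grid cell of side $s$ that contains $E$, with $1/s$ an integer, and let $G=g$. Then $\mathrm{JS}=0$, $\mathcal L_{\rm err}\lesssim s^2$ and $\mathrm{Rec}=ks^2/12$. So the power of $\mathcal L_{\rm err}$ is optimal.

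Next, let $\Theta_s$ be the flow of a fixed nonzero, smooth, divergence-free field supported in the interior of $K$. Such a field exists because $k\ge2$. Set

$$R=\Theta_{s\sin(2\pi C_1)}(E),\qquad\lambda=\sup\|\partial_e\phi\|.$$

For small $s$ and fixed $x$, the map $e\mapsto R$ is a diffeomorphism of $K$ with Jacobian determinant $1+O(s\lambda)$. Inverting it gives a decoder with $\mathcal L_{\rm err}=0$, whose Lipschitz constant in $x$ stays bounded as $s\to0$. The density of $R$ given $X$ is $1+O(s\lambda)$, so $\mathrm{JS}\lesssim s^2\lambda^2$.

The map $(C,E)\mapsto(C,R)$ preserves volume. Hence $(C,R)$ has density at least $p_0$, and

$$\mathrm{Rec}\ge p_0\int_K\ \inf_{a\in\mathbb R^k}\int_{\mathbb T^m}\big|\Theta_{-s\sin(2\pi c_1)}(\rho)-a\big|^2\,dc\,d\rho\gtrsim p_0s^2,$$

by a first-order expansion in $s$. The constants in these last two estimates depend only on $k$. Letting $s\to0$ proves that the power of $\mathrm{JS}$ is optimal and that $\kappa\ge c_kp_0/\lambda^2$. ∎
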